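\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\tr}{tr}

\title[]{A Phase Transition in the Kaczmarz Kac Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Kaczmarz Kac walk repeatedly picks two rows of a matrix and makes one orthogonal to the other. Steinerberger observed that $(n+1)\times n$ matrices drift towards an orthonormal basis with one extra row, while $(n+2)\times n$ matrices seem to behave differently. We show that the dividing line for $(n+d)\times n$ matrices is $d=4$. Starting from an orthonormalized Gaussian matrix, the leverage scores follow an explicit nonlinear diffusion on the time scale $n^3$. For $d\le 3$ it blows up in finite time and the linear dependencies concentrate on a vanishing fraction of the rows. For $d\geq 5$ it converges to a Gamma law with shape $(d-4)/6$, and the condition number stays $1+o(1)$ for $\exp(n^{\varepsilon})$ steps.
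\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{The Kaczmarz Kac walk.}
Let $A\in\R^{m\times n}$ have rank $n$, rows $A_1,\dots,A_m$ of length 1 and singular values $\sigma_1\ge\dots\ge\sigma_n$. The speed of the randomized Kaczmarz method for $Ax=b$ is governed by $\sigma_n$, see Strohmer--Vershynin \cite{sv}. Steinerberger \cite{stein} and, independently, Detherage--Shah \cite{ds1} proposed to improve the matrix itself by random projections.
\begin{quote}
\textbf{Kaczmarz Kac Walk.} Choose an ordered pair $i\neq j$ uniformly at random and let $h=\langle A_i,A_j\rangle$. Unless $|h|=1$, set
$$A_j\leftarrow \frac{A_j-hA_i}{\sqrt{1-h^2}}.$$
\end{quote}
We write $A^{(k)}$ for the matrix after $k$ steps. Square matrices become orthogonal, and the natural unit of time is $n^2$ steps.

\begin{thm}[Detherage--Shah \cite{ds1}]
If $m=n$, then $O(n^2\log(1/(\varepsilon|\det A|)))$ steps suffice to reach $|\det A^{(k)}|\ge 1-\varepsilon$ with constant probability.
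\end{thm}

\subsection{Redundant equations.}
Suppose now that $m=n+d$ with $d\ge1$. For $d=1$, the experiments in \cite[\S 1.4]{stein} show an unexplained tendency towards the singular values $\{\sqrt2,1,\dots,1\}$. Nothing similar was seen for $d=2$, and it was left open whether that case is different or merely slower.

This is a question about time scales. Gram--Schmidt on $n$ independent rows is a sequence of steps of the walk. Orthogonalizing any other row against the resulting basis deletes its coordinates until one is left. Thus, from any state, at most $mn$ suitable steps lead to an orthonormal basis with repetitions (up to sign), and the walk almost surely freezes in such a state. The waiting time given by this argument is, however, superexponential. We want to know whether the dynamics drives the matrix in that direction.

The right quantity to follow is the \emph{redundancy} of the $a$-th equation,
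$$r_a=1-\langle A_a,(A^TA)^{-1}A_a\rangle,\qquad r_a\ge0,\qquad \sum_{a=1}^m r_a=d,$$
which is 1 minus its leverage score. In a perfectly conditioned matrix every row has $r_a=d/m$. In a frozen matrix at most $2d$ rows carry all the redundancy. In general
\begin{equation}\label{outlier}
\sigma_1^2\ge \frac{1}{1-\max_a r_a}\qquad\mbox{and}\qquad \sigma_n^2\le \frac mn,
\end{equation}
so a row with $r_a=1/2$ forces $\sigma_1\ge\sqrt2$.

\subsection{Main Result.}
Let $A^{(0)}$ be obtained from an $m\times n$ standard Gaussian matrix by orthonormalizing the columns and then normalizing the rows. Its condition number is $1+o(1)$, and the question is whether the walk preserves this. Let
$$\nu^{(k)}=\frac1m\sum_{a=1}^m\delta_{m\, r_a(A^{(k)})}$$
be the distribution of the rescaled redundancies. Its limit is described by
\begin{equation}\label{sde}
\mathrm{d}u_t=2u_t\Big(\frac{Q(t)}{d}-u_t\Big)\mathrm{d}t+\sqrt{\frac{24\,Q(t)}{d(d+2)}}\;u_t\,\mathrm{d}W_t,\qquad Q(t)=\E\, u_t^2,
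\end{equation}
where $W$ is a Brownian motion and $u_0$ is an independent $\chi^2_d$ variable. We will see that \eqref{sde} has a unique solution with continuous $Q$ on a maximal interval $[0,t_d)$.

\begin{theorem}\label{main}
Fix $d\ge1$ and let $m=n+d\to\infty$. For $0<t<t_d$ and $k=\lfloor tm^3\rfloor$ we have, in probability, $\nu^{(k)}\to\operatorname{Law}(u_t)$ weakly and
$$\sum_{\ell=1}^n\big(\sigma_\ell(A^{(k)})^2-1\big)^2\to d,\qquad m\sum_{\ell=1}^n\big(\sigma_\ell(A^{(k)})^2-1\big)^4\to 2Q(t).$$
\begin{enumerate}
\item If $d\le3$, then $t_d<\infty$ and $Q(t)\to\infty$ as $t\to t_d$. For every $\eta>0$ and every $t<t_d$ close enough to $t_d$, with probability tending to $1$, at most $\eta m$ rows carry all but $\eta$ of the redundancy.
\item If $d=4$, then $t_d=\infty$ but $Q$ is unbounded: $\int_0^tQ\ge ct^2$ for some $c>0$ and all large $t$.
\item If $d\ge5$, then $t_d=\infty$, the law of $u_t$ converges to the Gamma law with mean $d$ and shape $(d-4)/6$, and
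$$Q(t)\to \frac{d^2(d+2)}{d-4}.$$
There is $\varepsilon>0$ such that the three limits above hold with $t=\infty$ whenever $k/m^3\to\infty$ and $k\le\exp(m^\varepsilon)$. With probability tending to $1$,
$$\frac{\sigma_1(A^{(k)})}{\sigma_n(A^{(k)})}\le 1+m^{-1/5}\qquad\mbox{for all}~k\le \exp(m^{\varepsilon}).$$
\end{enumerate}
\end{theorem}

Thus $(n+2)\times n$ and $(n+3)\times n$ matrices are on the same side of the transition as $(n+1)\times n$ matrices. The effect takes of order $n^3$ steps, so it is invisible on the time scale of the square case. With five or more extra rows, the walk keeps the matrix almost perfectly conditioned for a stretched exponential time, even though it must freeze in the end.

The number 4 arises as follows. Each row has a vector $w\in\R^d$ of coefficients in the $d$ linear dependencies among the rows, with $|w|^2=mr_a$. In the limit, $w$ has drift $-|w|^2w$ and is subject to multiplicative noise. The variance of the noise in the radial direction is three times that in each of the $d-1$ other directions. By It\^o's formula, the noise pushes $\log|w|$ upwards exactly when $d-1>3$.

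\subsection{The case $m=n+1$.}
Theorem \ref{main} stops at the blow-up time. With one extra row we can go much further, and the initial matrix need not be random.

\begin{theorem}\label{one}
There is an absolute constant $C$ with the following property. Let $m=n+1$ and let $A^{(0)}$ be obtained by normalizing the rows of any matrix with orthonormal columns and no zero row. For fixed $t>0$, with probability at least $1-6/t-o(1)$ there is $k\le tm^3$ with
$$\max_a r_a(A^{(k)})\ge(\log m)^{-C}\qquad\mbox{and}\qquad \frac{\sigma_1(A^{(k)})}{\sigma_n(A^{(k)})}\ge1+(\log m)^{-C}.$$
\end{theorem}

The order $m^3$ is optimal: in the setting of Theorem \ref{main}, the proof shows that the condition number stays below $1+m^{-1/5}$ up to step $tm^3$ for every $t<t_d$. We do not prove that $\sigma_1$ gets all the way to $\sqrt2$ in polynomial time, and for $d=2,3$ we do not follow the walk beyond $t_d$. Nor do we treat the initial phase in which a badly conditioned matrix becomes well conditioned.

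\subsection{Related results.}
Steinerberger \cite{stein} proves a one-step lower bound for $\E\|Ax\|^2$ that is valid for all $m\ge n$. The convergence results of \cite{ds1} and their extension to other factorizations \cite{ds2} concern linearly independent vectors. Deriving a nonlinear equation from a random process of pair interactions goes back to Kac \cite{kac}. We average out fast variables by the perturbed test function method \cite{psv}. The same sign change at $d=4$ occurs for the top Lyapunov exponent of isotropic Brownian flows of gradient type, see Le Jan \cite{lejan} and Baxendale--Harris \cite{bh}. Condensation caused by multiplicative noise is familiar from the wealth model of Bouchaud--M\'ezard \cite{bm}. Our use of entropy under a moment constraint is similar to that of Eberle--Niethammer--Schlichting \cite{ens}.

\section{Proofs}

In \S\ref{s:step}--\S\ref{s:avg} we reduce the walk to a motion of $m$ points in $\R^d$. This already gives Theorem \ref{one}. The limit equation is studied in \S\ref{s:limit} and \S\ref{s:stab}, and Theorem \ref{main} is proved in \S\ref{s:main}. Throughout, $d$ is fixed and $m$ is large.

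\subsection{One step.}\label{s:step}
Let the columns of $Z\in\R^{m\times d}$ be an orthonormal basis of $\ker A^T$ and let $z_a\in\R^d$ be the rows of $Z$. Then $\sum_a z_a\otimes A_a=0$ and $r_a=|z_a|^2$. Put
$$\rho_a=|z_a|,\qquad R=\sum_a r_a^2,\qquad H=AA^T-I,\qquad P=ZZ^T,\qquad E=H+P.$$
The matrix $H$ has zero diagonal, $HZ=-Z$ and $H^l=(-1)^lP+E^l$. The eigenvalues of $E$ are the numbers $\sigma_\ell^2-1$ and $d$ zeros. Let $v_a=(H^2)_{aa}$ and $V=\operatorname{diag}(v_a)$.

In the step $(i,j)$, with $h=H_{ij}$, the relation $\sum z_a\otimes A_a=0$ is preserved if we set
$$z_i\leftarrow z_i+hz_j,\qquad z_j\leftarrow\sqrt{1-h^2}\,z_j.$$
This turns $Z^TZ$ into $I+B$ with $B=h(z_iz_j^T+z_jz_i^T)$, so we then multiply every $z_a$ by $(I+B)^{-1/2}$. For a function $X$ of the state $(A,Z)$, let $\Delta X$ be its change in the step $(i,j)$ and
$$LX=\sum_{i\ne j}\Delta X,\qquad \Gamma(X)=\sum_{i\neq j}(\Delta X)^2,\qquad N=m(m-1).$$
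The expected change of $X$ in one step is $LX/N$, and
\begin{equation}\label{product}
|L(XY)-X\,LY-Y\,LX|\le\sqrt{\Gamma(X)\Gamma(Y)}.
\end{equation}

We use two parameters $\Lambda\ge\log m$ and $\delta\le\Lambda^{-C_0}$, where $C_0$ is a large absolute constant. We write $X\prec Y$ or $X=\Op(Y)$ if $|X|\le\Lambda^CY$ for an absolute constant $C$ that does not depend on $C_0$. A state is \emph{good} if, for all $a,b$,
\begin{equation}\label{good}
\rho_a\le\delta,\qquad |H_{ab}|\le\Lambda^2\rho_a\rho_b,\qquad \|E\|\le1/2.
\end{equation}
In a good state, a row with $\rho_a=0$ is orthogonal to all others and remains so. We omit such rows when dividing by $\rho_a$. For the step $(i,j)$ let
$$\omega_a=r_ir_j+r_j1_{a=i}+r_i1_{a=j}.$$
In a good state $R\le d\delta^2$, and both $\omega_a$ and $\sum_{i\neq j}\omega_a^2$ are $O(\delta^2)$. Also $v_a\prec r_a$, so Cauchy--Schwarz gives $(E^l)_{ab}\prec\|E\|^{l-2}\rho_a\rho_b$ for $l\ge2$.

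\begin{lemma}\label{step}
The following hold in a good state.
\begin{enumerate}
\item[(a)] $\Delta z_a\prec\rho_a\omega_a$, $Lz_a=-\frac12v_az_a+\Op(\delta^2R\rho_a)$ and
$$\sum_{i\ne j}\Delta z_a\Delta z_a^T=\sum_bH_{ab}^2z_bz_b^T+\Op(\delta^2Rr_a).$$
\item[(b)] For $a\neq b$, $LH_{ab}=-2H_{ab}-2(H^2)_{ab}+\Op(\delta^2\rho_a\rho_b)$. The two steps with $\{i,j\}=\{a,b\}$ set $H_{ab}$ to $0$. For all others $\Delta H_{ab}\prec\rho_a\rho_b(\omega_a+\omega_b)$.
\item[(c)] For all $a,b$ we have $\Gamma((H^2)_{ab})\prec\delta^2r_ar_b$ and
$$L(H^2)_{ab}=(-4E^2-4E^3+2V)_{ab}+\Op(\delta^2\rho_a\rho_b).$$
\item[(d)] With $\eta=\delta^2(\|E\|+\delta^2)$ we have $\Gamma(\tr E^4)\prec\eta^2$ and
$$L\tr E^4=-8\tr(E^4+E^5)+8\sum_av_a(v_a-r_a)+\Op(\eta).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Since $h\prec\rho_i\rho_j$ and $\|B\|\prec r_ir_j$,
$$\Delta z_a=1_{a=i}\,hz_j-1_{a=j}\frac{h^2}{2}z_a-\frac12Bz_a+\Op(\rho_ar_ir_j\omega_a).$$
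When we sum over the steps, the first and third terms cancel exactly, because $\sum_jH_{aj}z_j=-z_a$ and $\sum_{i\ne j}B=2Z^THZ=-2I$. Moreover $\sum r_ir_j\omega_a=O(\delta^2R)$, and all terms but the first are $\Op(\rho_ar_ir_j)$. This gives (a).

The step sets $H_{ij}$ to 0 and replaces $H_{jl}$ by $(H_{jl}-hH_{il})/\sqrt{1-h^2}$ for $l\neq i,j$. Thus $\Delta H=e_jy^T+ye_j^T$, where $y_j=0$, $y_i=-h$ and
\begin{equation}\label{y}
y=-h(I+H)e_i+h^2e_j+\frac{h^2}{2}He_j+\tilde y,\qquad \tilde y_l\prec\rho_i^3\rho_j^3(1_{l=i}+\rho_i\rho_l).
\end{equation}
In particular
\begin{equation}\label{ybounds}
y_l\prec\rho_i\rho_j(1_{l=i}+\rho_i\rho_l),\qquad (Hy)_l\prec r_i\rho_j\rho_l,\qquad |y|^2=h^2+\Op(\delta^2r_ir_j).
\end{equation}
Summing \eqref{y} over the steps gives, entrywise,
\begin{equation}\label{LH}
LH=-2H-2H^2+2V+\frac12(VH+HV)+\Op(\delta^4\rho_a\rho_b),
\end{equation}
and (b) follows.

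Next, $\Delta(H^2)=H\Delta H+(\Delta H)H+(\Delta H)^2$ with $(\Delta H)^2=|y|^2e_je_j^T+yy^T$. By \eqref{ybounds}, $\Delta(H^2)_{ab}\prec\rho_a\rho_b(\omega_a+\omega_b)$, and each of the two terms of $(\Delta H)^2$ sums to $V+\Op(\delta^2\rho_a\rho_b)$. The terms of \eqref{LH} containing $V$ become $\Op(\delta^2\rho_a\rho_b)$ after multiplication by $H$. Since $H^2+H^3=E^2+E^3$, we get (c).

For (d), we expand $\tr E^4=\tr H^4-d$ and obtain
$$\Delta\tr E^4=4\tr(H^3\Delta H)+4|y|^2v_j+4|Hy|^2+4(Hy)_j^2+8|y|^2(Hy)_j+2|y|^4.$$
The last three terms are $\Op(r_i^2r_j^2)$. By \eqref{y},
\begin{align*}
\tr(H^3\Delta H)&=-2h(E^3+E^4)_{ij}+\Op(\delta^2r_ir_j)\prec(\|E\|+\delta^2)r_ir_j,\\
|Hy|^2&=h^2|(E+E^2)e_i|^2+\Op(r_i^2r_j^2)=h^2(v_i-r_i)+\Op(\eta\, r_ir_j).
\end{align*}
This gives the bound on $\Gamma$. Up to $\Op(\eta)$, the second and third terms sum to $4\sum v_a^2$ and $4\sum v_a(v_a-r_a)$. By \eqref{LH}, the first one sums to
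$$-8\tr(H^4+H^5)+\sum_av_a(8H^3+4H^4)_{aa}=-8\tr(E^4+E^5)-4\sum_av_ar_a,$$
again up to $\Op(\eta)$.
\end{proof}

By (a) and (b), the first two bounds in \eqref{good} hold up to a factor 2 one step after a good state. We call a function $g(z_a,z_b)$ \emph{slow of size} $M$ if $\rho_a^p\rho_b^{p'}|\nabla_a^p\nabla_b^{p'}g|=O(M)$ for $p+p'\le2$, at all points within distance $\delta\rho_a$ of $z_a$ and $\delta\rho_b$ of $z_b$. By (a),
\begin{equation}\label{slow}
\Delta g\prec M(\omega_a+\omega_b),\qquad Lg\prec\delta^2M,\qquad \Gamma(g)\prec\delta^2M^2.
\end{equation}
For example, $P_{ab}$ is slow of size $\rho_a\rho_b$, and $(\rho_a\rho_b)^{-1}$ is slow of size $(\rho_a\rho_b)^{-1}$.

\subsection{The fast variables.}
A good state is \emph{relaxed} if
$$\|E\|\prec\delta^{1/2}\qquad\mbox{and}\qquad (E^2)_{ab}\prec\delta^{1/2}\rho_a\rho_b\quad\mbox{for}~a\neq b,$$
with the powers of $\Lambda$ produced by the next proof.

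\begin{lemma}\label{fast}
Let $A^{(0)}$ be the row normalization of a matrix $U$ with orthonormal columns whose rows have squared length at least $1-2\delta^2$. With probability $1-o(1)$, the following holds at every step $k\le e^\Lambda$ before $\max_a\rho_a$ first exceeds $\delta$. The state is relaxed and, if $k\ge N/\delta$,
\begin{equation}\label{traces}
\tr E^2=d+\Op(\delta^{1/2}),\qquad \tr E^4=2R+\Op(\delta^{5/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be a stopping time. If $F\ge0$ and $LF\le C-F$ before $\theta$, then by induction
\begin{equation}\label{lyap}
\E[F_k;\,k\le\theta]\le C+e^{-k/N}F_0.
\end{equation}
Suppose that $X\,LX\le-X^2+\eta|X|$ and $\Gamma(X)\le\eta^2$ before $\theta$, for a constant $\eta$. By Taylor's formula, \eqref{lyap} applies to $F=\cosh(X/\eta)$. So, except with probability $Ce^{\Lambda-\Lambda^2}$,
\begin{equation}\label{relax}
|X_k|\le\Lambda^2\eta\qquad\mbox{whenever}\quad N(|X_0|/\eta-1)\le k\le\min(\theta,e^\Lambda).
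\end{equation}
A union bound over $O(m^2)$ functions $X$ is therefore harmless.

Write $UU^T=I-Z^0(Z^0)^T$, where $Z^0\in\R^{m\times d}$ has rows $z_a^0$. Normalizing the rows of $U$ multiplies $z^0_a$ by $(1-|z_a^0|^2)^{1/2}$, so initially we may take $z_a=z_a^0+O(\delta^2|z_a^0|)$. Hence $E_{aa}=r_a$ and $E_{ab}=O(\delta^2\rho_a\rho_b)$ for $a\ne b$. It follows that initially $|H_{ab}|\le2\rho_a\rho_b$, $(E^2)_{ab}=O(\delta^2\rho_a\rho_b)$ and $\tr E^4=O(\delta^4)$.

Let $\theta$ be the first step at which the state is not good. We prove three bounds, each up to and including step $\theta$. After each of them, we also stop if that bound fails.

First, Lemma \ref{step}(d) gives $L\tr E^4\le-4\tr E^4+\Op(\delta^2)$. By \eqref{relax}, $\tr E^4\prec\delta^2$ and so $\|E\|\prec\delta^{1/2}$.

Second, let $a\neq b$ and $X=(E^2)_{ab}/(\rho_a\rho_b)=(H^2-P)_{ab}/(\rho_a\rho_b)$. Lemma \ref{step}(c), \eqref{product} and \eqref{slow} give $LX=-4X+\Op(\delta^{1/2})$ and $\Gamma(X)\prec\delta^2$. Hence $X\prec\delta^{1/2}$, and in particular $|(H^2)_{ab}|\le2\rho_a\rho_b$.

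Third, let $X=H_{ab}/(\rho_a\rho_b)$. Two steps set $X$ to 0. By Lemma \ref{step}(b), the other increments have a sum of modulus at most $4+o(1)$ and a sum of squares $o(1)$. Thus $F=\cosh(X/5)$ satisfies $LF\le2-F$, and \eqref{lyap} gives $|X|\le\Lambda^2$. So only the condition $\rho_a\le\delta$ can fail at step $\theta$.

It remains to prove \eqref{traces}. For $X=v_a/r_a-2$, Lemma \ref{step}(c) gives $LX=-2X+\Op(\delta^{1/2})$ and $\Gamma(X)\prec\delta^2$. Hence $v_a=2r_a+\Op(\delta^{1/2}r_a)$ from step $N/(2\delta)$ on. This proves the claim for $\tr E^2=\sum(v_a-r_a)$. From that step on, consider $X=\tr E^4-2R\prec\delta^2$. By \eqref{slow}, $LR\prec\delta^4$ and $\Delta R\prec\delta^2r_ir_j$. Lemma \ref{step}(d) now gives $LX=-8X+\Op(\delta^{5/2})$ and $\Gamma(X)\prec\delta^5$, and we apply \eqref{relax} once more.
\end{proof}

\subsection{Averaging.}\label{s:avg}
In a relaxed state, $H_{ab}$ is reset to 0 at rate 2 and otherwise moves with speed about $-2P_{ab}$. Its mean square should therefore be $2P_{ab}^2$. The next lemma justifies this substitution. For a symmetric 4-tensor $T$ on $\R^d$ let
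$$\cA_Tf(z)=\sum_{\alpha,\beta,\gamma,\kappa}T_{\alpha\beta\gamma\kappa}\,z_\alpha z_\beta\,\partial_\gamma\partial_\kappa f(z),\qquad D=z\cdot\nabla,\qquad \cL_T=\cA_T-|z|^2D.$$
For $f$ smooth away from 0, let $\|f\|_a$ be the supremum of $|z|^p|\nabla^pf(z)|$ over $0\le p\le4$ and $|z-z_a|\le\delta\rho_a$.

\begin{lemma}\label{average}
There are functions $\tilde f_a$ of the state with $\tilde f_a-f(z_a)\prec\delta^2\|f\|_a$ in a good state and one step later. In a relaxed state, with $T=\sum_bz_b^{\otimes4}$,
\begin{align*}
L\tilde f_a&=\cL_Tf(z_a)+\Op\big(\delta^{1/2}(r_a+R)\|f\|_a\big),\\
\Delta\tilde f_a&\prec(\delta^21_{a\in\{i,j\}}+\delta^4)\|f\|_a.
\end{align*}
\end{lemma}

\begin{proof}
Lemma \ref{step}(a) and Taylor's formula give
$$Lf(z_a)=\sum_{b\neq a}H_{ab}^2\,g_b+\Op(\delta^2R\|f\|_a),\qquad g_b=\frac12\big(\langle\nabla^2f(z_a)z_b,z_b\rangle-Df(z_a)\big).$$
The function $g_b$ is slow of size $M_b=(1+r_b/r_a)\|f\|_a$, and
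\begin{equation}\label{sumM}
\sum_br_ar_bM_b=(d\,r_a+R)\|f\|_a.
\end{equation}
Define
$$\tilde f_a=f(z_a)+\sum_{b\ne a}\chi_bg_b,\qquad \chi_b=\frac12H_{ab}^2-H_{ab}P_{ab}\prec r_ar_b.$$
The first claim follows from \eqref{sumM}. In a relaxed state, Lemma \ref{step}(b) reads
$$LH_{ab}=-2H_{ab}-2P_{ab}+\Op(\delta^{1/2}\rho_a\rho_b),\qquad \Gamma(H_{ab})=2H_{ab}^2+\Op(\delta^2r_ar_b).$$
Using $L(X^2)=2X\,LX+\Gamma(X)$, \eqref{product} and \eqref{slow}, we get
$$L\chi_b=2P_{ab}^2-H_{ab}^2+\Op(\delta^{1/2}r_ar_b),\qquad\Gamma(\chi_b)\prec r_a^2r_b^2,$$
and hence $L(\chi_bg_b)=(2P_{ab}^2-H_{ab}^2)g_b+\Op(\delta^{1/2}r_ar_bM_b)$. Since $\sum_bP_{ab}^2=r_a$, we have $\sum_b2P_{ab}^2g_b=\cL_Tf(z_a)$, and the term $b=a$ of this sum is $O(r_a^2\|f\|_a)$. Together with \eqref{sumM} this gives the formula for $L\tilde f_a$. The last claim follows by summing
$$\Delta(\chi_bg_b)\prec\delta^2r_b\|f\|_a\big(\omega_a+\omega_b+1_{\{i,j\}=\{a,b\}}\big)$$
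over $b$ and adding $\Delta f(z_a)\prec\omega_a\|f\|_a$.
\end{proof}

\subsection{Proof of Theorem \ref{one}.}
\begin{proof}
Take $\Lambda=(\log m)^2$ and $\delta=\Lambda^{-C_0}$. By \eqref{outlier}, it suffices to show that $\max_a r_a$ exceeds $\delta^2$ within $tm^3$ steps. Suppose it does not do so initially. With $x_a=|z_a^0|^2$ as in the proof of Lemma \ref{fast}, we have $r_a=x_a(1-x_a)/(1-\sum_b x_b^2)\ge x_a/2$, so that lemma applies.

Let $\theta$ be the first step at which the state is not relaxed. Take $f(z)=|z|^{1/2}$ and $F=\sum_a\tilde f_a$. Since $d=1$, we have $T=R$ and $\cL_Tf(z_a)=-(r_a/2+R/4)f(z_a)$. Let $S=\sum_af(z_a)$. H\"older's inequality gives $S\le m^{3/4}$ and $1=\sum r_a\le S^{4/7}R^{3/7}$. By Lemma \ref{average}, before $\theta$,
$$LF\le-\frac{RS}{5}\le-\frac{S^{-1/3}}{5}\le-\frac{m^{-1/4}}{5}.$$
Up to and including step $\theta$ we have $F=(1+o(1))S\ge0$. Hence $\E\,\theta\le6m^3$. Markov's inequality and Lemma \ref{fast} finish the proof.
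\end{proof}

\subsection{The limit equation.}\label{s:limit}
We now use the variables $w=\sqrt m\,z$ and $u=|w|^2$. By a \emph{solution} we mean a weakly continuous family of probability measures $\mu_t$ on $\R^d$, with locally bounded sixth moments, such that
\begin{equation}\label{mv}
\frac{\mathrm d}{\mathrm dt}\langle\mu_t,f\rangle=\langle\mu_t,\cL_{T(t)}f\rangle\quad\mbox{for}~f\in C_c^\infty,\qquad T(t)=\langle\mu_t,w^{\otimes4}\rangle.
\end{equation}

Given $T(\cdot)$, the diffusion with generator $\cL_{T(t)}$ is explicit. Let $\mathbf W$ be a Gaussian martingale of symmetric matrices with covariance $2T(t)\mathrm dt$, and let $\mathrm dX=\mathrm d\mathbf W\,X$ with $X_\tau=I$. Then the diffusion started from $w$ at time $\tau$ is
$$w_t=X_tw\,\Big(1+2\int_\tau^t|X_{t'}w|^2\,\mathrm dt'\Big)^{-1/2}.$$
The derivatives of $w_t$ in $w$ of any fixed order are bounded by $1+|w|$ times a random variable with all moments. So the transition operators $\mathcal P^T_{\tau,t}$ preserve smooth functions with polynomially growing derivatives, uniformly for bounded $T$ and $t-\tau$. For $f\in C_c^\infty$ we have $|\nabla^p\mathcal P^T_{\tau,t}f|\le C(1+|w|)^p$, which makes $\mathcal P^T_{\tau,t}f$ an admissible test function. Hence every solution satisfies $\mu_t=\mu_\tau\mathcal P^T_{\tau,t}$.

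If $\mu_0$ has all moments, then Duhamel's formula gives, for two paths $T$ and $T'$,
\begin{align*}
\big|\langle\mu_0,(\mathcal P^T_{0,t}-\mathcal P^{T'}_{0,t})w^{\otimes4}\rangle\big|&=\Big|\int_0^t\langle\mu_0\mathcal P^T_{0,\tau},\cA_{T(\tau)-T'(\tau)}\mathcal P^{T'}_{\tau,t}w^{\otimes4}\rangle\,\mathrm d\tau\Big|\\
&\le C\int_0^t|T-T'|\,\mathrm d\tau.
\end{align*}
By Picard iteration and Gronwall's inequality, there is a unique solution, and it continues as long as $Q(t)=\langle\mu_t,u^2\rangle$ stays bounded. The matrix $\langle\mu_t,ww^T\rangle-I$ solves a homogeneous linear equation, so it vanishes if it does initially.

Let $\mu_0$ be the standard Gaussian measure and let $[0,t_d)$ be the interval of existence. By uniqueness, $\mu_t$ is orthogonally invariant. Its fourth moment tensor is then determined by $q=Q/(d(d+2))$, and
\begin{equation}\label{polar}
\cL_{T}=q\big(3D^2+(d-4)D+\Delta_{\mathbb S}\big)-uD,
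\end{equation}
where $\Delta_{\mathbb S}$ is the spherical Laplacian and $D=2u\partial_u$. The radial part of \eqref{polar} is \eqref{sde}. Conversely, a solution of \eqref{sde} with a uniformly distributed direction solves \eqref{mv}. Note that $\E u_t=d$. Put $\alpha=(d-4)/6$. For $d\ge5$, let $\pi$ be the orthogonally invariant law under which $u$ has density proportional to $u^{\alpha-1}e^{-\beta u}$, where $\beta=\alpha/d$. Let $T_*$ be its fourth moment tensor.

\begin{lemma}\label{trichotomy}
If $d\le3$, then $t_d<\infty$, and $Q(t)\to\infty$ and $u_t\to0$ almost surely as $t\to t_d$. If $d\ge4$, then $t_d=\infty$. If $d=4$, then $\int_0^tQ\ge ct^2$ for large $t$. If $d\ge5$, then $\mu_t\to\pi$ with all moments.
\end{lemma}

\begin{proof}
We have $Q\ge d^2$ and $Q'\le CQ^2$. If $t_d<\infty$, this implies $Q(t)\ge c/(t_d-t)$. In all cases the new time $s=24\int_0^tq$ runs through $[0,\infty)$. In this time, $x=\log u$ satisfies
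$$\mathrm dx=\Big(\frac\alpha2-b(s)e^x\Big)\mathrm ds+\mathrm dW_s,\qquad b=2\frac{\mathrm dt}{\mathrm ds}=\frac{d(d+2)}{12Q}\le1.$$
With $G_s=\exp(W_s+\alpha s/2)$, the solution is
\begin{equation}\label{explicit}
u_s=\frac{u_0G_s}{I_s},\qquad I_s=1+u_0\int_0^sb\,G.
\end{equation}
Since $(\log I_s)'=bu_s$ and $\E u_s=d$, we obtain
\begin{equation}\label{clock}
2d\cdot t(s)=\E\log I_s.
\end{equation}

If $d\le3$, then $\alpha<0$. So $G_s\to0$, and $\int_0^\infty G\le C\exp(\sup_s(W_s+\alpha s/4))$, where the supremum has an exponential law. Thus \eqref{clock} is bounded and $u_s\to0$.

Suppose $d\ge4$ and $t_d<\infty$. By \eqref{clock}, $I_\infty<\infty$ almost surely. But $G_s\ge e^{\sqrt s}$ with probability bounded below, so $\E u_s\to\infty$. This is a contradiction. For $d=4$ we have $s=\int_0^tQ$, and \eqref{clock} gives $t\le C(1+\sqrt s)$.

Now let $d\ge5$ and let $p_s$ be the density of $x_s$. We use the entropy identity for a diffusion $\mathrm dx=g\,\mathrm ds+\mathrm dW$: if $\E\int g^2\,\mathrm ds$ is locally finite and the initial law has finite entropy and variance, then $\int p\log p$ is absolutely continuous with derivative $\int(g-p'/2p)p'$, see \cite{follmer}. Since $\E e^x=d$, the relative entropy $\mathcal H(s)$ of $x_s$ with respect to its law under $\pi$ equals $\int p\log p-\alpha\E x$ plus a constant. With $J=p'/p-\alpha+2be^x$, the conservation of $\E e^x$ means $\int e^xJp=0$. Therefore
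$$\mathcal H'(s)=-\frac12\int\Big(\frac{p'}p-\alpha\Big)Jp=-\frac12\int J^2p.$$
Choose times $s_l\to\infty$ along which $\int J^2p\to0$ and $b\to b_\infty$. Since $b^2Q$ is bounded, $\sqrt{p_{s_l}}$ is bounded in $H^1(\R)$. Since $1/12<\alpha$, It\^o's formula shows that $\E u_s^{-1/12}$ is bounded, so $x_s$ has uniform exponential tails. A subsequence of $p_{s_l}$ thus converges uniformly to a probability density with $p'=(\alpha-2b_\infty e^x)p$. This forces $b_\infty>0$. Then $Q(s_l)$ is bounded, so $\int e^xp=d$ and $2b_\infty=\beta$. Outside a fixed compact set we have $p_{s_l}\log p_{s_l}\le0$, and it follows that $\mathcal H\to0$ along the subsequence. As $\mathcal H$ decreases, $\mu_t\to\pi$ weakly.

Finally, $\mathrm dQ/\mathrm ds\le(\alpha+2)Q$. If $Q(s_l)\to\infty$ along some sequence, then $b\to0$ uniformly on $[s_l-1,s_l]$. Formula \eqref{explicit}, started at $s_l-1$, and Fatou's lemma would give $d\ge d\,\E G_1>d$. So $Q$ is bounded. Then $\cL_Tu^p\le C_p-u^p$ for every $p\ge1$, which bounds all moments.
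\end{proof}

\subsection{Stability of the equilibrium.}\label{s:stab}
The walk is only approximately isotropic, and over long times small anisotropic errors could grow. The next lemma rules this out.

\begin{lemma}\label{liouville}
Let $d\ge5$ and $M>0$. There is $\varepsilon_0>0$ such that $\mu_t\equiv\pi$ for every solution on $(-\infty,0]$ that satisfies, for all $t$,
$$\langle\mu_t,ww^T\rangle=I,\qquad\langle\mu_t,u^{-1/24}\rangle\le M,\qquad |T(t)-T_*|\le2\varepsilon_0.$$
\end{lemma}

\begin{proof}
Let $S(t)=T(t)-T_*$ and $\eta=\sup_t|S(t)|$. We show that $\eta\le C\eta^2$ with $C=C(d,M)$. Let $\mathcal P_\tau$ be the semigroup of $\cL_*=\cL_{T_*}$. This is the operator \eqref{polar} with $q=d/(d-4)=1/(6\beta)$, and it is symmetric in $L^2(\pi)$. If $\varphi$ is radial and $Y(w/|w|)$ is a spherical harmonic of degree $l$, then
$$\mathcal P_\tau(\varphi Y)=e^{-\gamma_l\tau}(\mathcal P_\tau\varphi)Y,\qquad\gamma_l=q\,l(l+d-2).$$

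\emph{Step 1: linearization.} Put $\|\varphi\|_{j,a}=\max_{i\le j}\sup_u|D^i\varphi|/(u^{-a}+u^2)$. For $a\in\{0,1/100\}$ and $1\le j\le4$ we claim that
\begin{equation}\label{decay}
\|\mathcal P_\tau\varphi\|_{0,a}\le C\|\varphi\|_{0,a},\qquad\|D\mathcal P_\tau\varphi\|_{j-1,a+1/100}\le Ce^{-c\tau}\|\varphi\|_{j,a}.
\end{equation}
Indeed, $F=u^{-2a}+u^4$ satisfies $\cL_*F\le C-cF$, so $\mathcal P_\tau F\le CF$. This gives the first bound. Use \eqref{explicit} with $b=\beta/2$, $s=24q\tau$ and $u_0=u$. Then $D[\varphi(u_s)]=I_s^{-1}(D\varphi)(u_s)$ and $DI_s^{-1}=-2I_s^{-1}(1-I_s^{-1})$. Hence $|D^j[\varphi(u_s)]|\le CI_s^{-1}\max_{i\le j}|D^i\varphi|(u_s)$. We have $I_s\ge1$ and, for $s\ge1$, by Jensen's inequality and $1/50<\alpha$,
$$\E I_s^{-2}\le\E I_s^{-1/50}\le Cu^{-1/50}\int_{s-1}^s\E\, G^{-1/50}\le Cu^{-1/50}e^{-cs}.$$
Cauchy--Schwarz gives the second bound in \eqref{decay}.

The function $\cA_S(\varphi Y)$ is a finite sum of terms $(D^i\varphi)Y'$ with $i\le2$, spherical harmonics $Y'$ and coefficients $O(|S|)$. If $Y$ is constant, only $i\ge1$ occurs. Let $f=\varphi Y$ with $\|\varphi\|_{2,1/100}<\infty$. By \eqref{decay} and the moment assumptions, we may test \eqref{mv} with $\mathcal P_\tau f$ after a cutoff in $\log u$, and $\langle\mu_{t-\tau}-\pi,\mathcal P_\tau f\rangle\to0$ as $\tau\to\infty$. Therefore
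\begin{equation}\label{duhamel}
\langle\mu_t-\pi,f\rangle=\int_0^\infty\langle\mu_{t-\tau},\cA_{S(t-\tau)}\mathcal P_\tau f\rangle\,\mathrm d\tau=O(\eta\|\varphi\|_{2,1/100}).
\end{equation}
For $f=u^jY$ with $j=1,2$, we apply \eqref{duhamel} again to the integrand and get
\begin{equation}\label{linear}
\langle\mu_t-\pi,u^jY\rangle=\int_0^\infty\langle\pi,\cA_{S(t-\tau)}\mathcal P_\tau(u^jY)\rangle\,\mathrm d\tau+O(\eta^2).
\end{equation}

\emph{Step 2: separation of modes.} Let $Y$ run through an orthonormal basis, for the uniform probability measure, of the spherical harmonics of degrees $l=0,2,4$. Let $S_Y$ be the symmetric tensor of the quartic form $g=u^2Y$, and write $S(t)=\sum_Ys_Y(t)S_Y$. By Schur's lemma the $S_Y$ are orthogonal and $|S_Y|^2=n_l>0$ depends only on $l$. A harmonic quartic form has Gaussian second moment $4!\,|S_Y|^2$, so
$$24\,n_4=d(d+2)(d+4)(d+6).$$
We have $\cA_{S_Y}=\frac1{12}\sum(\partial_\gamma\partial_\kappa g)\partial_\gamma\partial_\kappa$. Denoting the Euclidean Laplacian by $\Delta_w$, homogeneity gives
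$$|w|^{\lambda}\sum_{\gamma,\kappa}\partial_\gamma\partial_\kappa\big(|w|^{-\lambda}\partial_\gamma\partial_\kappa g\big)=\Delta_w^2g-5\lambda\frac{\Delta_wg}{u}+12\lambda(\lambda+2)\frac{g}{u^2}=12\,p_l(\lambda-d)\,Y.$$
Here, by $\Delta_w(u^jY)=(2j(2j+d-2)-l(l+d-2))u^{j-1}Y$,
\begin{align*}
p_0(z)&=z^2+\tfrac{d-4}{3}z,\\
p_2(z)&=p_0(z)+\tfrac{5d}{6}z+\tfrac{d(d-8)}{6},\\
p_4(z)&=p_0(z)+\tfrac{5(d+2)}{3}z+d(d+2)=(z+d)(z+d+2).
\end{align*}
Integrating by parts against $|w|^{-\lambda}$, for compactly supported $\varphi$ and all $\lambda$, identifies the spherical mean of $\cA_{S_Y}(\varphi Y')$. It is $p_l(D)\varphi$ if $Y'=Y$ and 0 for the other basis elements $Y'$. The left side of \eqref{linear} is $n_ls_Y(t)$ for $j=2$. It is 0 for $j=1$ and $l\in\{0,2\}$, because $uY$ is then a quadratic form. Thus
\begin{equation}\label{volterra}
n_ls_Y-K_{l,2}*s_Y=O(\eta^2)\quad(l=0,2,4),\qquad K_{l,1}*s_Y=O(\eta^2)\quad(l=0,2),
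\end{equation}
where the kernels $K_{l,j}(\tau)=e^{-\gamma_l\tau}\langle\pi,p_l(D)\mathcal P_\tau u^j\rangle$ are in $L^1(0,\infty)$ by \eqref{decay}.

\emph{Step 3: the kernels.} We have $\cL_*u=2q(d+2)u-2u^2$. Integration by parts and the invariance of $\pi$ give
$$\langle\pi,D\varphi\rangle=2\beta\langle\pi,(u-d)\varphi\rangle,\qquad\langle\pi,p_0(D)\varphi\rangle=2\beta\langle\pi,uD\varphi\rangle=-2\beta^2\langle\pi,\varphi\,\cL_*u\rangle.$$
The variance of $u$ is $d/\beta$. By the spectral theorem and \eqref{decay}, there is a probability measure $\varrho$ on $(0,\infty)$ with $\langle\pi,(u-d)\mathcal P_\tau u\rangle=(d/\beta)\int e^{-\gamma\tau}\varrho(\mathrm d\gamma)$. Write $p_l(z)=p_0(z)+b_lz+c_l$. Using $u^2=q(d+2)u-\cL_*u/2$ in the second line, we find
\begin{align*}
e^{\gamma_l\tau}K_{l,1}(\tau)&=c_ld+2d\int(\beta\gamma+b_l)e^{-\gamma\tau}\varrho(\mathrm d\gamma),\\
e^{\gamma_l\tau}K_{l,2}(\tau)&=c_l\langle\pi,u^2\rangle+2d\int(\beta\gamma+b_l)\Big(q(d+2)+\frac\gamma2\Big)e^{-\gamma\tau}\varrho(\mathrm d\gamma).
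\end{align*}

For $l=4$, the second expression is positive and decreasing. Its value at $\tau=0$ is $p_4(4)\langle\pi,u^2\rangle=24qn_4$. As $\gamma_4=4q(d+2)$,
$$\|K_{4,2}\|_{L^1}\le\frac{6}{d+2}\,n_4<n_4,$$
and \eqref{volterra} gives $s_Y=O(\eta^2)$.

For $l=0,2$, the Laplace transform $\widehat K_{l,1}(\zeta)$ has no zero with $\operatorname{Re}\zeta\ge0$. For $l=0$ it equals $2d\beta\int\gamma(\zeta+\gamma)^{-1}\varrho(\mathrm d\gamma)$, which has positive real part. For $l=2$ we use $b_2\ge d/3=\beta\gamma_2$ and
$$\operatorname{Re}\frac{\zeta+\gamma_2}{\zeta+\gamma_2+\gamma}\ge\frac{\gamma_2}{\gamma_2+\gamma}$$
to get
$$\operatorname{Re}\big[(\zeta+\gamma_2)\widehat K_{2,1}(\zeta)\big]\ge c_2d+2d\beta\gamma_2=\frac{d^2(d-4)}{6}>0.$$
The characters of the convolution algebra $\mathbb C\delta_0+L^1(0,\infty)$ are the Laplace transforms at $\operatorname{Re}\zeta\ge0$ and at $\zeta=\infty$, see \cite{grs}. None of them vanishes on both $K_{l,1}$ and $n_l\delta_0-K_{l,2}$. So there are finite measures $a_1,a_2$ on $[0,\infty)$ with
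$$a_1*K_{l,1}+a_2*(n_l\delta_0-K_{l,2})=\delta_0,$$
and \eqref{volterra} again gives $s_Y=O(\eta^2)$.

Altogether $\eta\le C\eta^2$. If $\varepsilon_0$ is small, then $\eta=0$, and $\mu_t=\pi$ by \eqref{duhamel}.
\end{proof}

\subsection{Proof of Theorem \ref{main}.}\label{s:main}
\begin{proof}
Let $\Lambda=m^\varepsilon$ with $\varepsilon$ small and $\delta=\Lambda^2/\sqrt m$. Let $\mu_t^m$ be the empirical measure of the points $w_a=\sqrt m\,z_a$ at step $\lfloor tmN\rfloor$, and let $T^m(t)$ be its fourth moment tensor. We always have $\langle\mu^m_t,ww^T\rangle=I$. Let $\mu_t$ and $T(t)$ denote the solution from \S\ref{s:limit}, and let $F=u^{-1/12}+e^{\sqrt u}$.

The matrix $Z^0$ can be taken to be $\mathbf G(\mathbf G^T\mathbf G)^{-1/2}$ with an $m\times d$ Gaussian matrix $\mathbf G$. By the law of large numbers, outside an event of probability $o(1)$, the measure $\mu_0^m$ is within $o(1)$ of $\mu_0$ and $\langle\mu^m_0,F\rangle\le C$. We condition on such a start. Lemma \ref{fast} applies to it.

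If $d\le4$, fix $t_0<t_d$, let $\varepsilon_0=1$ and let the horizon be step $\lfloor t_0mN\rfloor$. If $d\ge5$, let the horizon be step $\lfloor e^\Lambda\rfloor$. In that case $\cA_{T_*}u^{-a}=-12qa(\alpha-a)u^{-a}$ and $\alpha\ge1/6$. So there are $c,\varepsilon_1>0$, depending only on $d$, such that
\begin{equation}\label{negative}
\cL_Tu^{-a}\le1+u-cu^{-a}\qquad\mbox{for}~a\in\{\tfrac1{12},\tfrac1{24}\}~\mbox{and}~|T-T_*|\le2\varepsilon_1.
\end{equation}
Step 3 below produces a constant $M$ that depends only on $d$. Take $\varepsilon_0\le\varepsilon_1$ as in Lemma \ref{liouville} for this $M$. By Lemma \ref{trichotomy} there is $t_0$ with $|T(t)-T_*|\le\varepsilon_0$ for $t\ge t_0$.

Let $\theta$ be the first step at which the horizon is reached or
\begin{enumerate}
\item[(i)] some $|w_a|^2$ lies outside $[e^{-\Lambda^2},\Lambda^4]$, or
\item[(ii)] the state is not relaxed, or
\item[(iii)] $|T^m(t)-T(t)|>\varepsilon_0$.
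\end{enumerate}
Before $\theta$, the tensor $T^m$ is bounded and Lemma \ref{average} becomes
\begin{equation}\label{scaled}
mL\tilde f_a=\cL_{T^m}f(w_a)+\Op(m^{-1/4}\|f\|_a),\qquad\Delta\frac1m\sum_a\tilde f_a\prec m^{-2}\max_a\|f\|_a.
\end{equation}

\emph{Step 1: single rows.} Before $\theta$ we have $\|F\|_a\prec F(w_a)$ and $\cL_{T^m}F\le CF$. After time $t_0$, \eqref{negative} and the cubic drift give $\cL_{T^m}F\le C-cF$. By \eqref{scaled}, $mL\tilde F_a\le C\tilde F_a$ up to time $t_0$ and $mL\tilde F_a\le C$ afterwards. Therefore $\E F(w_a)\le C(m+e^\Lambda)$ at step $\theta$. Event (i) requires $F(w_a)\ge e^{\Lambda^2/12}$ for some $a$, so it has probability $o(1)$. By Lemma \ref{fast}, so does (ii).

\emph{Step 2: the approximate equation.} Let $f$ satisfy $\|f\|_a\prec1$ up to step $\theta$. A unit of time has $mN\le m^3$ steps, and the increments in \eqref{scaled} are $\Op(m^{-2})$. By Azuma's inequality and a union bound, except with probability $\exp(-m^{1/3})$,
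\begin{equation}\label{approx}
\Big|\langle\mu^m_{t'}-\mu^m_t,f\rangle-\int_t^{t'}\langle\mu^m_\tau,\cL_{T^m(\tau)}f\rangle\,\mathrm d\tau\Big|\le m^{-1/5}
\end{equation}
for all $0\le t\le t'\le\min(t+1,\theta/(mN))$. We apply this to $u^3$ and to the functions $f_1,f_2$ below. We also apply it to the first $m$ members of a sequence in $C_c^\infty$, normalized so that $\|f\|_a\le1$, whose multiples are dense in $C_c^2$. From now on we work on the event of probability $1-o(1)$ on which all these estimates hold and (i) and (ii) do not occur. The rest of the argument is deterministic.

\emph{Step 3: moments.} Since $\cL_{T^m}u^3\le C-u^3$, \eqref{approx} gives $\langle\mu_t^m,u^3\rangle\le C$ up to step $\theta$. For $d\ge5$ we also need a negative moment. A single row may occasionally dominate it, so we truncate. Put $\lambda=\Lambda^2$, $\xi=u^{-1/24}/\lambda$ and
$$f_1=\lambda^2\log(1+\xi^2),\qquad f_2=\lambda\log(1+\xi).$$
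These are concave increasing functions of $u^{-1/12}$ and $u^{-1/24}$, respectively, with slope at most 1 and value 0 at 0. For concave $\Psi$ one has $\cL_{T^m}\Psi(g)\le\Psi'(g)\cL_{T^m}g$. Hence $\cL_{T^m}f_i\le1+u+Cf_i$, and $\langle\mu^m_{t},f_i\rangle\le C(t_0)$ for $t\le t_0$. After time $t_0$, \eqref{negative} gives
\begin{align*}
\cL_{T^m}f_1&\le1+u-c\frac{\lambda^2\xi^2}{1+\xi^2}\le1+u-\frac{c'}{\lambda}f_1,\\
\cL_{T^m}f_2&\le1+u-c\frac{\lambda\xi}{1+\xi}\le1+u-cf_2+\frac c\lambda f_1.
\end{align*}
The first line uses $u\ge e^{-\lambda}$ and the second uses $\log(1+\xi)-\xi/(1+\xi)\le\log(1+\xi^2)$. Recall that $\langle\mu_t^m,u\rangle=d$. The first line and \eqref{approx} give $\langle\mu^m_t,f_1\rangle\le C(d)\lambda$ for large $m$. The second line then gives
\begin{equation}\label{f2}
\langle\mu_t^m,f_2\rangle\le M+C(t_0)e^{-c(t-t_0)},\qquad M=M(d).
\end{equation}

\emph{Step 4: passing to the limit.} Take any sequence of such realizations with $m\to\infty$ and any times $t^m\le\theta/(mN)$. By \eqref{approx} and the bound on $\langle\mu^m_t,u^3\rangle$, the paths $\mu^m$ are tight and asymptotically equicontinuous. Their subsequential limits are solutions, and the fourth moments converge.

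If $t^m$ is bounded, every limit starts at $\mu_0$, so it equals $\mu_t$ by uniqueness. If $t^m\to\infty$, then $d\ge5$ and the limits of $\mu^m_{t^m+t}$ are solutions on $(-\infty,0]$. As $f_2$ increases to $u^{-1/24}$ when $\lambda\to\infty$, \eqref{f2} shows that they satisfy the assumptions of Lemma \ref{liouville}. So they equal $\pi$, which is also the limit of $\mu_{t^m}$.

Consequently $\mu^m_t-\mu_t\to0$ weakly and $T^m(t)-T(t)\to0$, uniformly up to and including step $\theta$. In particular (iii) does not occur for large $m$, and $\theta$ is the horizon.

The measure $\nu^{(k)}$ is the law of $u$ under $\mu_t^m$ at $t=k/(mN)$, we have $mR=\langle\mu_t^m,u^2\rangle$, and $mN/m^3\to1$. Together with \eqref{traces}, this proves the three limits, including the case $t=\infty$. The bound on the condition number follows from $\|E\|\prec m^{-1/4}$. If $d\le3$ and $t$ is close to $t_d$, then $\mathbb P(u_t\ge\eta)<\eta$ by Lemma \ref{trichotomy}. So, with probability tending to 1, at most $\eta m$ rows have $r_a\ge\eta/m$, and the others carry redundancy at most $\eta$. The remaining statements are contained in Lemma \ref{trichotomy}.
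\end{proof}

\subsection{Remark.}
The stability for $d\ge5$ is a property of generic matrices. It does not follow from good conditioning alone. Let $A$ be block diagonal with $d$ equal blocks, each of which has the vertices of a regular simplex as its rows. Then $\sigma_1=\sigma_n$. The blocks never interact, so Theorem \ref{one} applies to each of them, and the redundancy concentrates within $O(m^3)$ steps for every fixed $d$.

\end{document}
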